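# On the Limits of Epidemic Suppression by Polarization in a Networked SIS Model with Cooperative and Antagonistic Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epidemic-opinion model of She, Liu, Sundaram, and Paré, antagonism can keep some communities concerned after the infection has gone. We study how much protection this can provide. For heterogeneous rates and strongly connected networks, we characterize the closure of the set of healthy equilibria over all opinion networks with a given social power vector. This yields the exact threshold for some such network to have a stable healthy equilibrium.

We then consider homogeneous rates, undirected contacts, and weight-balanced opinion networks. Let $\bar R$ be the mean degree $\bar k$ times the infection-to-healing ratio at the neutral opinion. If $\bar R>1$, the epidemic persists under every rule for switching the edge signs. When opinions affect only transmission and full concern nearly blocks it, this bound is asymptotically tight within a factor of two on every contact graph. Polarization can thus replace the spectral radius $\rho$ by $\bar k$ in the local stability threshold. In the same regime, if opinions travel only along contact edges, the best general replacement is of order $\bar k^{1/3}\rho^{2/3}$. Finally, on regular graphs with $1<\bar R\le2$, the long-run average prevalence is at least $1-1/\bar R$. This bound is asymptotically attained for $\bar R<2$ and fails for $\bar R>2$.

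## I. Introduction

### A. Motivation

A population that judges a disease by its prevalence relaxes as the disease recedes. She et al. [1] studied a networked SIS model in which communities with opposite opinions push each other apart. A group of communities can then stay concerned with no infection present, so polarization may protect the network.

The analysis in [1] rests on the reproduction numbers $R_{\min}$ and $R_{\max}$ of a fully concerned and a fully indifferent population. The infection vanishes if $R_{\max}\le1$, and every healthy equilibrium is unstable if $R_{\min}>1$. For the *moderate* viruses in between, [1, Thm. 4] tests a given healthy equilibrium, but it does not say when a stable one can exist. We ask how far the condition $R_{\min}>1$ can be relaxed, and how much infection remains under the most favorable polarization.

### B. Literature Review

With fixed rates, the networked SIS threshold is given by a spectral radius [2], [3]. Cooperative opinions were coupled to this model in [4]. The signed interactions of Altafini [5], with opinion-dependent signs, were added in [1]. In the polar opinion model of [6], the healthy equilibrium is unique and $R_{\max}$ is the exact threshold. The closest successor to [1] is the higher-order model of [7], where instability of the polarized healthy equilibria is again proved under $R_{\min}>1$. Other models show that self-reinforcing caution can sustain a disease-free state [8], [9]. These works do not optimize over the opinion network.

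The idea of protecting nodes according to their degree comes from resource allocation [10], [11]. There, a planner is given a budget and distributes it freely. Here the budget must be derived from the opinion dynamics, and the allocation must be an equilibrium of those dynamics. Our proofs also use two classical tools: convex comparison functions for averaging dynamics [12], and logarithmic Lyapunov functions with time averaging [13].

### C. Contribution

1. For the general model of [1], we describe the closure of the set of healthy equilibria compatible with a given social power vector. We obtain the exact threshold for a stable one to be possible, and a persistence bound valid for every sign rule (Theorems 1 and 2, Corollary 1).
2. For homogeneous rates, undirected contacts, and weight-balanced opinions, we prove a lower bound in terms of the mean degree (Corollary 2). When opinions affect only transmission and can nearly block it, we match this bound on every large contact graph within an asymptotically optimal factor of two. In that regime, we also find the optimal exponent when opinions are confined to contact edges (Theorems 3 and 4).
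3. For homogeneous rates, regular contact graphs, and weight-balanced opinions, we prove that no sign rule gives a lower long-run prevalence than universal neutrality when $1<\bar R\le2$. Neither the bound (for $\bar R<2$) nor the constant $2$ can be improved (Theorem 5).

### D. Outline of the Article

Section II recalls the model, and Section III collects assumptions and tools. Section IV characterizes the healthy equilibria. Section V gives the lower bounds and matching constructions. Section VI contains examples, and Section VII concludes. Proofs are deferred to the Appendix.

### E. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf e$ for the all-ones vector, $\rho(\cdot)$ for the spectral radius, and $\langle f\rangle_T=\frac1T\int_0^Tf\,dt$. Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry. We set $\operatorname{sgnm}(a)=1$ for $a\ge0$ and $\operatorname{sgnm}(a)=-1$ otherwise.

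## II. Modeling and Problem Formulation

### A. Epidemic Dynamics

Community $i\in[n]$, $n\ge2$, has an infected fraction $x_i\in[0,1]$ and an opinion $o_i\in[-\frac12,\frac12]$. Its *concern* and its *odds* are
$$p_i=o_i+\tfrac12,\qquad q_i=\frac{p_i}{1-p_i}.$$
Let $\mathcal N_i$ be its set of in-neighbors in a loopless contact graph $G$ with $0$–$1$ adjacency matrix $A$. The infection follows
$$\dot x_i=-d_i(p_i)x_i+(1-x_i)\sum_{j\in\mathcal N_i}b_{ij}(p_i)x_j,\tag{1}$$
where $d_i(p)=\delta_{\min}(1-p)+\delta_ip$ and $b_{ij}(p)=\beta_{ij}(1-p)+\beta_{\min}p$.

The Opinion-Dependent Reproduction Number of [1] is
$$R^o=\rho\big([A_{ij}\,b_{ij}(p_i)/d_i(p_i)]\big).$$
It is continuous and nonincreasing in $o$, with extremes $R_{\min}=R^{\mathbf e/2}$ and $R_{\max}=R^{-\mathbf e/2}$.

### B. Opinion Dynamics

An *opinion network* is a strongly connected digraph on $[n]$ with weights $w_{ij}\ge0$ and Laplacian $L$, where $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. The opinions follow
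$$\dot o_i=x_i-p_i+\sum_jw_{ij}(\sigma_{ij}o_j-o_i),\tag{2}$$
$$\sigma_{ij}=\operatorname{sgnm}(o_i)\operatorname{sgnm}(o_j).\tag{3}$$
Equations (1)–(3) are the model of [1]. A solution is a locally absolutely continuous curve in the state space that satisfies the equations almost everywhere on $[0,\infty)$. An equilibrium is a zero of the right-hand side. It is *healthy* if $x=\mathbf 0$, in which case we identify it with its opinion vector.

The *social power* of the network is the vector $\pi\gg\mathbf 0$ with $\pi^TL=0$ and $\pi^T\mathbf e=1$. The network is *weight-balanced* if $\pi=\mathbf e/n$, as every undirected network is. Our dynamic lower bounds apply to a larger class of curves.

**Definition 1.** A *$\pi$-trajectory* is a solution of (1)–(2) with arbitrary measurable $\sigma_{ij}(t)\in[-1,1]$ and bounded measurable weights $w_{ij}(t)\ge0$ satisfying $\pi^TL(t)=0$.

This includes every solution of (1)–(3) on a network with social power $\pi$. It also includes cooperative and structurally unbalanced interactions, and signs chosen by a controller.

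### C. Problem Statements

Fix $G$, the rates, and $\pi$. We seek the smallest reproduction number at a healthy equilibrium over all opinion networks with social power $\pi$. We also seek infection levels that no $\pi$-trajectory with $x(0)\ne\mathbf 0$ can avoid.

## III. Preliminaries

The first assumption is that of [1] and holds throughout. The other two are used only where stated.

**Assumption 1.** The graph $G$ is strongly connected, $\delta_i\ge\delta_{\min}>0$, and $\beta_{ij}\ge\beta_{\min}>0$ for $j\in\mathcal N_i$.

**Assumption 2.** The graph $G$ is undirected, $\pi=\mathbf e/n$, $\delta_i=\delta$, $\beta_{ij}=\beta$, and $\beta\delta>\beta_{\min}\delta_{\min}$.

The last inequality says that opinions affect at least one rate. Under Assumption 2, let $k_i$ be the degrees, $k_{\max}$ their maximum, and $\bar k$ their mean. Put
$$\tau=\frac{\beta}{\delta_{\min}},\qquad \bar R=\frac{\beta+\beta_{\min}}{\delta+\delta_{\min}}\,\bar k .$$
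Then $R_{\max}=\tau\rho(A)$.

**Assumption 3.** In addition to Assumption 2, $\delta=\delta_{\min}$ and $\beta_{\min}\le\beta/n^2$.

Under Assumption 3, opinions affect only transmission, and full concern nearly blocks it.

We use the following standard facts. For a nonnegative matrix $M$, the spectral radius is monotone in the entries, and $Mz\le\lambda z$ with $z\gg\mathbf 0$ implies $\rho(M)\le\lambda$. For an opinion network, $(I+\kappa L)^{-1}\to\mathbf e\pi^T$ as $\kappa\to\infty$. The next lemma is essentially [1, Thm. 4].

**Lemma 1.** A healthy equilibrium $o$ with no zero entry and $R^o<1$ is locally exponentially stable. Any healthy equilibrium with $R^o>1$ is unstable, in the sense that it has a neighborhood in which no solution with $x(0)\ne\mathbf 0$ stays forever.

**Lemma 2.** Let $\Psi$ be even, convex, and continuously differentiable on $(-\frac12,\frac12)$. Along any $\pi$-trajectory, at almost every time at which all $|o_i|<\frac12$,
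$$\frac{d}{dt}\sum_i\pi_i\Psi(o_i)\le\sum_i\pi_i\Psi'(o_i)(x_i-p_i).\tag{4}$$
If $x(0)\ne\mathbf 0$, then $0<x_i(t)<1$ and $|o_i(t)|<\frac12$ for all $i$ and all $t>0$.

## IV. Healthy Equilibria of Epidemic-Opinion Dynamics

The description of the healthy equilibria in [1, Thm. 1] depends on the whole Laplacian. When the network is free to vary, the only remaining constraints are the following.

**Definition 2.** A nonzero $o\in[-\frac12,\frac12]^n$ is *$\pi$-admissible* if there is $s\in\{-1,1\}^n$ with $o_i=s_i|o_i|$ such that
$$\sum_{i:\,|o_i|\ge r}\pi_is_ip_i\le0\quad\text{for all }r\ge0,\text{ with equality at }r=0.\tag{5}$$
We call community $i$ *concerned* if $s_i=1$ and *skeptical* if $s_i=-1$.

**Theorem 1.** The closure of the set of healthy equilibria of (1)–(3), taken over all opinion networks with social power $\pi$, is the set of $\pi$-admissible vectors. Each such vector is a limit of healthy equilibria with no zero entry, on bidirectional weighted paths with social power $\pi$. If $\pi=\mathbf e/n$, these paths are undirected.

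Define
$$R_*=\min\{R^o:\ o\text{ is }\pi\text{-admissible}\}.$$
Theorem 1 and Lemma 1 immediately give the following threshold.

**Corollary 1.** If $R_*>1$, every healthy equilibrium of every opinion network with social power $\pi$ is unstable. If $R_*<1$, some weighted path with social power $\pi$ has a locally exponentially stable healthy equilibrium.

**Remark 1.** Apart from the boundary case, $R_*>1$ is the weakest condition on $G$, the rates, and $\pi$ that can replace $R_{\min}>1$ in [1, Lemma 9]. Condition (5) says that concern without infection must be supported by skeptics whose opinions are at least as extreme. An extreme skeptic has small $p_i$, so under equal social power a very concerned community needs many opponents.

## V. Limits of Suppression by Polarization

### A. Arbitrary Sign Rules

Define
$$R_\pi=\min\Big\{R^o:\ \sum_i\pi_iq_i\le1\Big\}.$$
This is the best that a planner could do by distributing the total odds of a neutral population, in which every $q_i=1$.

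**Theorem 2.** We have $R_{\min}\le R_\pi\le R_*$. If $R_\pi>1$, every $\pi$-trajectory with $x(0)\ne\mathbf 0$ satisfies
$$\limsup_{t\to\infty}\ \max_ix_i(t)\ge1-R_\pi^{-1/2}.$$

**Corollary 2.** Under Assumption 2, $\bar R\le R_\pi$. Hence, if $\bar R>1$, no $\pi$-trajectory with $x(0)\ne\mathbf 0$ has $x(t)\to\mathbf 0$. If $G$ is also regular, then
$$R^{\mathbf 0}=\bar R\le R_*\le R^{-\mathbf e/n}.$$

### B. Freely Chosen Opinion Networks

On large regular graphs, Corollary 2 shows that the best polarization is about as good as neutrality. On irregular graphs it can be far better.

**Theorem 3.**

1. For every $\epsilon>0$ there is $n_0(\epsilon)$ such that, under Assumption 2 and for $n\ge n_0(\epsilon)$,
$$R_*\le(1+\epsilon)\tau\bar k+\frac{\beta_{\min}}{\delta_{\min}}k_{\max}.$$
2. Under Assumption 3, along any sequence of contact graphs with $n\to\infty$,
$$\frac12\le\liminf\frac{R_*}{\tau\bar k}\le\limsup\frac{R_*}{\tau\bar k}\le1.$$
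There are sequences along which the ratio tends to $\frac12$, and sequences along which it tends to $1$.

**Remark 2.** Consider graphs with bounded mean degree and growing maximum degree. Since $\rho(A)\ge\sqrt{k_{\max}}$, any fixed $\tau>0$ eventually destabilizes the consensus-healthy state. Under Assumption 3, a suitable polarization restores a threshold bounded away from zero, with no stubborn communities. Some smallness of $\beta_{\min}$ is necessary for this, because $R_*\ge R_{\min}=\beta_{\min}\rho(A)/\delta$.

### C. Opinions Confined to Contact Edges

The simulations in [1] use the same graph for both layers. This restriction has a polynomial cost.

**Theorem 4.** Let Assumption 3 hold.

1. Take any weight-balanced opinion network, for instance $G$ itself, and multiply its weights by $\kappa$. For all large $\kappa$ there is a healthy equilibrium with no zero entry and
$$R^o<3\tau\,\bar k^{1/3}\rho(A)^{2/3}.$$
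2. For every integer $m\ge8$ there is a contact graph $G_m$ with $n=m^3+m^2+1$, $\bar k<3$, and $\rho(A)\ge\sqrt{n-1}$ that has the following property. For every weight-balanced opinion network using only edges of $G_m$, every healthy equilibrium satisfies
$$R^o\ge\tfrac1{27}\tau\,\bar k^{1/3}\rho(A)^{2/3}.$$

### D. Prevalence on Regular Networks

When eradication is impossible, polarization may still reduce the endemic level. On a regular graph with $\bar R>1$, freezing all opinions at zero gives the endemic level $x^0=1-1/\bar R$.

**Theorem 5.** Let Assumption 2 hold, and let $G$ be $k$-regular.

1. If $1<\bar R\le2$, every $\pi$-trajectory with $x(0)\ne\mathbf 0$ satisfies
$$\liminf_{T\to\infty}\Big\langle\frac1n\sum_ix_i\Big\rangle_T\ge x^0.$$
2. Fix $k$, rates with $1<\bar R<2$, and $\epsilon>0$. There is $n_0$ such that the following holds for every such $G$ with $n\ge n_0$ and every weight-balanced opinion network. After the weights are multiplied by a sufficiently large $\kappa$, system (1)–(3) has a locally exponentially stable equilibrium with $|x_i-x^0|<\epsilon$ for all $i$.
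3. If $\bar R>2$, then for every opinion network, (1)–(3) has an equilibrium with $0<x_i<x^0$ for all $i$.

**Remark 3.** Part 1 does not assume convergence. Oscillations, weight-balanced rewiring, and controlled signs cannot lower the average prevalence below $x^0$. By part 2, the sign rule (3) with constant weights is therefore asymptotically optimal for $1<\bar R<2$, given a suitable initial condition.

## VI. Examples

*A regular network.* Let $k\beta=2$, $k\beta_{\min}=\frac12$, and $\delta=\delta_{\min}=1$. The virus is moderate, with $R_{\min}=\frac12$ and $R_{\max}=2$. Since $\bar R=\frac54$, the long-run average prevalence is at least $\frac15$ on every weight-balanced opinion network. On large graphs, stable polarized equilibria approach this value.

For comparison, $x_i=p_i=\frac13$ is an equilibrium with consensus. Such synchronous equilibria also appear in [7]. They are exceptions to [1, Cor. 1], which we do not use.

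*A network with a hub.* On $G_m$, under Assumption 3, the best reproduction number at a healthy equilibrium has the following order.

| Opinion interactions | Order of the best $R^o/\tau$ |
|---|---|
| Cooperative only | $n^{1/2}$ |
| Rule (3), along contact edges | $n^{1/3}$ |
| Rule (3), along freely chosen edges | $1$ |

Here $\bar k\to3$. For $\tau=0.3$ and large $m$, only the last option admits a stable healthy equilibrium. For $\tau=0.7$ and large $m$, the epidemic persists under every sign rule, although $R_{\min}\to0$.

## VII. Conclusion

In the model of [1], polarization at a healthy equilibrium redistributes a fixed budget of concern, measured in odds. We characterized the attainable distributions and derived limits on the reproduction number and the prevalence, with matching constructions in the homogeneous settings above.

The stability in our constructions is local, and we do not claim that an outbreak drives the population to these equilibria. We have not determined the least long-run prevalence for $\bar R>2$. We also leave open when time-varying networks can eradicate an epidemic with $R_\pi\le1<R_*$.

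## References

[1] B. She, J. Liu, S. Sundaram, and P. E. Paré, "On a networked SIS epidemic model with cooperative and antagonistic opinion dynamics," *IEEE Trans. Control Netw. Syst.*, 2022; arXiv:2102.12834.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, 1976.

[3] P. Van Mieghem, J. Omic, and R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Netw.*, 2009.

[4] W. Xuan, R. Ren, P. E. Paré, M. Ye, S. Ruf, and J. Liu, "On a network SIS model with opinion dynamics," *IFAC-PapersOnLine*, 2020.

[5] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, 2013.

[6] Q. Xu, T. Masada, and H. Ishii, "Stability analysis and intervention strategies on a coupled SIS epidemic model with polar opinion dynamics," arXiv:2503.01285.

[7] S. Samadi, J. I. Caiza, S. Gracy, and P. E. Paré, "A networked SIS epidemic–opinion model with higher-order interactions," arXiv:2608.31032.

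[8] M. Ordorica Arango, A. Bizyaeva, S. A. Levin, and N. E. Leonard, "Opinion-driven risk perception and reaction in SIS epidemics," arXiv:2410.12993.

[9] M. J. Plank et al., "How complex behavioural contagion can prevent infectious diseases from becoming endemic," arXiv:2604.10995.

[10] Z. Dezső and A.-L. Barabási, "Halting viruses in scale-free networks," *Phys. Rev. E*, 2002.

[11] C. Borgs, J. Chayes, A. Ganesh, and A. Saberi, "How to distribute antidote to control epidemics," *Random Struct. Algorithms*, 2010.

[12] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, 2014.

[13] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge Univ. Press, 1998.

## Appendix

### Proof of Lemma 1

Let $D=\operatorname{diag}(d_i(p_i))$ and $B=[A_{ij}b_{ij}(p_i)]$ at the equilibrium, and let $\Phi=\operatorname{diag}(\operatorname{sgnm}(o_i))$. If $o$ has no zero entry, the vector field is smooth nearby. Its Jacobian is block triangular, with diagonal blocks $B-D$ and $-I-\Phi L\Phi$. Both are Hurwitz when $R^o<1$.

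If $R^o>1$, let $z\gg\mathbf 0$ be a left Perron vector of $D^{-1}B$, and put $V=z^TD^{-1}x$. The coefficients in (1) are continuous, so $\dot V\ge\frac12(R^o-1)z^Tx$ near the equilibrium. Thus $V$ grows exponentially while a solution with $x(0)\ne\mathbf 0$ stays there. ∎

### Proof of Lemma 2

Convexity and evenness give
$$\Psi'(o_i)(\sigma_{ij}o_j-o_i)\le\Psi(\sigma_{ij}o_j)-\Psi(o_i)\le\Psi(o_j)-\Psi(o_i).$$
Multiply by $\pi_iw_{ij}$ and sum. The right side sums to zero because $\pi^TL(t)=0$, which proves (4).

For a sufficiently large constant $C$,
$$\dot x\ge-Cx+\beta_{\min}Ax,\qquad \tfrac d{dt}(1-x_i)\ge\delta_{\min}-C(1-x_i),$$
$$\dot p_i\ge x_i-Cp_i,\qquad \tfrac d{dt}(1-p_i)\ge(1-x_i)-C(1-p_i).$$
The second claim follows by comparison, since $A$ is irreducible. ∎

### Proof of Theorem 1

Put $u_i=|o_i|$ and $s_i=\operatorname{sgnm}(o_i)$. Multiplying (2) by $s_i$ shows that $o$ is a healthy equilibrium exactly when
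$$\sum_jw_{ij}(u_j-u_i)=s_ip_i=u_i+\frac{s_i}2\quad\text{for all }i.\tag{6}$$

*Necessity.* The zero vector does not satisfy (6). Let $\phi(a)=\max\{a-r,0\}$. The indicator of $\{a\ge r\}$ is a subgradient of $\phi$, so
$$\sum_{i:\,u_i\ge r}\pi_is_ip_i\le\sum_{i,j}\pi_iw_{ij}\big(\phi(u_j)-\phi(u_i)\big)=0,$$
with equality at $r=0$. Thus every healthy equilibrium is admissible.

*Closedness.* Suppose admissible vectors $o^{(l)}$ converge to $o$. Pass to a subsequence with a common $s$. Equality in (5) says $\sum_i\pi_i|o_i^{(l)}|=-\pi^Ts/2$, a fixed positive number. Hence $o\ne\mathbf 0$, and the equality holds for $o$.

Given $r>0$, choose $r'\in(0,r)$ so that no $|o_i|$ lies in $[r',r)$. For large $l$, we have $\{i:|o_i^{(l)}|\ge r'\}=\{i:|o_i|\ge r\}$. So the inequality in (5) also passes to the limit.

*Sufficiency.* Let $o$ be admissible with sign vector $s$, and put $u_i=|o_i|$. If $s=-\mathbf e$, then (5) forces $o=-\mathbf e/2$, which is an equilibrium of every network. Otherwise $\bar u=\pi^Tu=-\pi^Ts/2$ lies in $(0,\frac12)$.

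Relabel so that $u_1\ge\dots\ge u_n$, with skeptics first among ties, and set
$$F_j=-\sum_{l\le j}\pi_l\big(u_l+s_l/2\big).$$
Then $F_0=F_n=0$, and (5) gives $F_j\ge0$ at the end of each group of ties. Within a group, $F_j$ is first nondecreasing and then decreasing. Hence all $F_j\ge0$. If $u$ is constant, both phases are strictly monotone, so $F_j>0$ for $0<j<n$.

For small $\epsilon>0$, put
$$u'_j=(1-\epsilon)u_j+\epsilon\bar u+\epsilon^2\Big(\sum_l\pi_l\,l-j\Big).$$
This sequence is strictly decreasing and lies in $(0,\frac12)$. Its partial sums, defined like $F_j$, satisfy $F'_0=F'_n=0$ and
$$F'_j=F_j+\epsilon\sum_{l\le j}\pi_l(u_l-\bar u)+O(\epsilon^2).$$
If $u$ is not constant, the displayed sum is positive for $0<j<n$. In either case, $F'_j>0$ for $0<j<n$ and small $\epsilon$.

Define a path by
$$\pi_jw_{j,j+1}=\pi_{j+1}w_{j+1,j}=\frac{F'_j}{u'_j-u'_{j+1}}>0.$$
It has social power $\pi$, and
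$$\pi_j\sum_lw_{jl}(u'_l-u'_j)=F'_{j-1}-F'_j=\pi_j\big(u'_j+s_j/2\big).$$
By (6), $o'_j=s_ju'_j$ defines a healthy equilibrium with no zero entry. It tends to $o$ as $\epsilon\to0$. ∎

### Proof of Theorem 2

Take $\Psi(a)=-\log(1-4a^2)\ge0$. Then $\Psi'(o_i)=\frac1{1-p_i}-\frac1{p_i}$, and (4) becomes
$$\frac d{dt}\sum_i\pi_i\Psi(o_i)\le1-\sum_i\pi_i\Big((1-x_i)q_i+\frac{x_i}{q_i}\Big).\tag{7}$$
At a healthy equilibrium with all $|o_i|<\frac12$, this gives $\pi^Tq\le1$. By the preceding proof, every admissible vector is either a limit of such equilibria or equal to $-\mathbf e/2$. So $\pi^Tq\le1$ for all admissible vectors, and $R_\pi\le R_*$. The bound $R_{\min}\le R_\pi$ follows from monotonicity.

Now suppose $x(0)\ne\mathbf 0$ and $\max_ix_i(t)\le1-\theta$ for all large $t$, where $0<\theta<1$. It suffices to prove $\theta^2R_\pi\le1$. Shift time so that this bound and the strict inequalities of Lemma 2 hold from time zero. Integrating (7) gives
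$$\theta\,\pi^T\langle q\rangle_T\le1+O(1/T).$$
Along some sequence $T\to\infty$, therefore, $\langle q\rangle_T\to\bar q$ with $\pi^T(\theta\bar q)\le1$.

As functions of the odds, the rates are
$$\hat d_i(q)=\delta_i-\frac{\delta_i-\delta_{\min}}{1+q},\qquad \hat b_{ij}(q)=\beta_{\min}+\frac{\beta_{ij}-\beta_{\min}}{1+q}.$$
The first is concave, and the second is log-convex. Put $z_i=\exp\langle\log x_i\rangle_T$. Jensen's inequality gives
$$\langle\hat d_i(q_i)\rangle_T\le\hat d_i(\langle q_i\rangle_T),\qquad \Big\langle\hat b_{ij}(q_i)\frac{x_j}{x_i}\Big\rangle_T\ge\hat b_{ij}(\langle q_i\rangle_T)\frac{z_j}{z_i}.$$
Divide (1) by $x_i$, average, and use $\log x_i(T)\le0$. This yields
$$\theta\sum_{j\in\mathcal N_i}\hat b_{ij}(\langle q_i\rangle_T)\frac{z_j}{z_i}\le\hat d_i(\langle q_i\rangle_T)-\frac{\log x_i(0)}T.$$

Define
$$M_{ij}(q)=A_{ij}\frac{\beta_{ij}+\beta_{\min}q_i}{\delta_{\min}+\delta_iq_i},$$
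so that $R^o=\rho(M(q))$. We have shown $\theta M(\langle q\rangle_T)z\le(1+O(1/T))z$. Taking spectral radii and then the limit gives $\theta\rho(M(\bar q))\le1$. Finally, $M(\bar q)\ge\theta M(\theta\bar q)$ and $\rho(M(\theta\bar q))\ge R_\pi$. Hence $\theta^2R_\pi\le1$. ∎

### Proof of Corollary 2

The function $g(q)=(\delta_{\min}+\delta q)/(\beta+\beta_{\min}q)$ is increasing and concave. Since $A$ is symmetric,
$$R^o=\max_{z\ne\mathbf 0}\frac{z^TAz}{\sum_ig(q_i)z_i^2}.\tag{8}$$
If $\sum_iq_i\le n$, then $\sum_ig(q_i)\le ng(1)$. Taking $z=\mathbf e$ gives $R^o\ge\bar k/g(1)=\bar R$. Persistence follows from Theorem 2.

For the upper bound we use a *block construction*. Partition $[n]$ into blocks. In a block of size $N$, declare $P\le N/2$ members concerned and the rest skeptical, and give all of them $|o_i|=\frac12-P/N$. The concerned members have $p_i=1-P/N$ and the others have $p_i=P/N$. Thus $\sum s_ip_i=0$ on each block. Every set $\{i:|o_i|\ge r\}$ is a union of blocks, so $o$ is admissible provided that $P<N/2$ in some block.

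A single block with $P=\lceil n/2\rceil-1$ has $|o_i|\le1/n$, so $R_*\le R^{-\mathbf e/n}$. On a regular graph, $R^{\mathbf 0}=\bar k/g(1)=\bar R$. ∎

### Proof of Theorem 3

*Part 1.* We prove the bound with $2\epsilon$ in place of $\epsilon$. Let $r=(1+2\epsilon)\bar k$, and define
$$V_0=\{i:r<k_i\le2r\},\qquad V_l=\{i:2r(1+\epsilon)^{l-1}<k_i\le2r(1+\epsilon)^l\}\quad(l\ge1).$$
At most $J=2+\log n/\log(1+\epsilon)$ of these sets are nonempty. Put $N_0=2\lceil|V_0|/2\rceil$ and $N_l=\lceil2(1+\epsilon)^l|V_l|\rceil$ for $l\ge1$. For every $l\ge0$,
$$|V_l|\le N_l\le1+\frac{1+\epsilon}r\sum_{i\in V_l}k_i,$$
and $N_l=0$ if $V_l$ is empty. Therefore
$$\sum_lN_l\le J+\frac{1+\epsilon}{1+2\epsilon}\,n<n$$
once $n\ge n_0(\epsilon)$.

We can thus extend the nonempty $V_l$ to disjoint blocks of sizes $N_l$, using communities of degree at most $r$. In block $l\ge1$, declare exactly $V_l$ concerned. In block $0$, take $P=N_0/2$, so that every member has $p_i=\frac12$. The remaining communities form a nonempty block with $P=0$.

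The resulting vector is admissible and satisfies $(1-p_i)k_i\le r$ for every $i$. Each row sum of the matrix defining $R^o$ is then at most $(\beta r+\beta_{\min}k_{\max})/\delta_{\min}$.

*Part 2.* Under Assumption 3, $\bar R\ge\tau\bar k/2$ and $\beta_{\min}k_{\max}/\delta_{\min}\le\tau\bar k/n$. The two bounds follow from Corollary 2 and part 1. On regular graphs, Corollary 2 gives $R_*/(\tau\bar k)\le\frac12+\frac1n+\frac1{n^2}$, so the ratio tends to $\frac12$.

Now take a clique on $K=\lceil n^{2/3}\rceil$ vertices with a pendant path on the remaining vertices. Then $\bar k\le K^2/n+2$. Apply (8) to the indicator of the clique, using $g(q)\le(1+q)/\tau$ and $\sum_iq_i\le n$. This gives
$$R_*\ge\tau\frac{K(K-1)}{K+n},$$
so the ratio tends to $1$. ∎

### Proof of Theorem 4

Write $\rho=\rho(A)$, and recall that $\rho\ge\bar k$.

*Part 1.* Let $K=2\bar k^{1/3}\rho^{2/3}\ge2\bar k$ and $S=\{i:k_i>K\}$. If $S$ is empty, the equilibrium $-\mathbf e/2$ has $R^o=\tau\rho\le\tau K$, as required. Otherwise $\mu=|S|/n$ satisfies $1/n\le\mu<\bar k/K\le\frac12$.

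Let $s_i=1$ exactly on $S$. With weights $\kappa w_{ij}$, equation (6) has the solution
$$u=-\tfrac12(I+\kappa L)^{-1}s\ \longrightarrow\ (\tfrac12-\mu)\mathbf e.$$
So $o_i=s_iu_i$ is a healthy equilibrium with no zero entry for large $\kappa$.

At the limiting vector, the infection rates on $S$ are at most $\beta\mu+\beta_{\min}\le2\mu\beta$. Let $\Lambda$ be diagonal, with entries $\sqrt{2\mu}$ on $S$ and $1$ elsewhere. Let $A'$ be obtained from $A$ by deleting all edges that meet $S$. Then $\rho(A')\le K$ and $\Lambda A\Lambda\le A'+\sqrt{2\mu}\,A$. These matrices are symmetric, so at the limiting vector
$$\frac{R^o}\tau\le\rho(\Lambda A\Lambda)\le K+\sqrt{2\mu}\,\rho<K+\sqrt{2\bar k/K}\,\rho=3\bar k^{1/3}\rho^{2/3}.$$
The strict inequality persists for large finite $\kappa$.

*Part 2.* Take $m$ disjoint cliques of size $m$ and $m^3$ further vertices, called leaves. Form $G_m$ by joining all of them to one hub, labeled $0$. The degree sum is $3m^3+m^2<3n$. Hence $\bar k<3$ and $n-1\le\rho^2<3n\le6m^3$, so $\bar k^{1/3}\rho^{2/3}<3m$. It suffices to prove $R^o\ge\tau m/9$.

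We use $R^o\ge\tau\rho(\operatorname{diag}(1-p_i)A)$, together with $1-p_i\ge\frac12$ for skeptics. We may assume $R^o<\tau m/8$. A clique with $t$ skeptics gives $R^o\ge\tau(t-1)/2$, so $t<m/4+1$. Each of the $m$ cliques therefore contributes at least
$$\frac{m-t}2-\frac t2>\frac m4-1\ge\frac m8$$
to the sum $\sum_is_ip_i$, which is zero by (5).

Let $h=\frac12-|o_0|$. For a skeptical leaf $i$, equation (6) gives $p_i=w_{i0}h/(1+w_{i0})\le h$. Thus each leaf, and also the hub, contributes at least $-h$ to that sum. It follows that $(m^3+1)h\ge m^2/8$, and hence
$$1-p_0\ge h\ge\frac1{9m}.$$

Since $\sum_is_i=-2\sum_i|o_i|<0$, fewer than $n/2$ communities are concerned. At least $m^3-n/2\ge m^3/4$ leaves are therefore skeptical. The star formed by these leaves and the hub gives
$$\frac{R^o}\tau\ge\sqrt{\frac1{9m}\cdot\frac12\cdot\frac{m^3}4}>\frac m9 .\qquad∎$$

### A Scalar Inequality

**Lemma 3.** Let $y,z\in(-1,1)$ and $y_0\in[0,1)$. Put
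$$c=\frac{(1+y)(1-z)}{1+y_0},\qquad\lambda=1-y+yc.$$
Then $\lambda>0$ and
$$\log\lambda+(z+y)\operatorname{artanh}z\ge H(y),$$
where $H(y)=y(y-y_0)/(1+y)$ for $y\ge0$, and $H(y)=0$ for $y<0$.

*Proof.* For all $z\in(-1,1)$, convexity of $a\log a$ gives
$$\log(1-z)+(1+z)\operatorname{artanh}z=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big]\ge0.\tag{9}$$

Suppose $y\ge0$. Then $\lambda>0$, and concavity of the logarithm gives
$$\log\lambda\ge y\log c\ge H(y)+y\log(1-z).$$
Also $(z+y)\operatorname{artanh}z\ge y(1+z)\operatorname{artanh}z$, because $z\operatorname{artanh}z\ge0$. Add these inequalities and apply (9).

Suppose $y=-a<0$. Then $\lambda=1+a(1-c)$ and $c\le(1-a)(1-z)$. If $z\ge0$, then $\lambda\ge1+az$. By concavity and (9) at $-z$,
$$\log\lambda\ge a\log(1+z)\ge a(1-z)\operatorname{artanh}z\ge(a-z)\operatorname{artanh}z.$$
If $z=-t<0$, then $\lambda\ge1-at(1-a)\ge1/(1+at)$. Hence $\log\lambda\ge-at$, while $(z+y)\operatorname{artanh}z=(t+a)\operatorname{artanh}t\ge at$. ∎

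### Proof of Theorem 5

Put $v_i=2o_i$. Write the rates as $d(p_i)=d_0(1+\eta v_i)$ and $b(p_i)=b_0(1-\gamma v_i)$, where $d_0,b_0$ are the neutral rates and $\eta,\gamma\in[0,1)$. Then $\bar R=kb_0/d_0$.

*Part 1.* Shift time so that the strict inequalities of Lemma 2 hold from time zero. Define
$$y_i=1-2x_i,\quad y_0=\frac2{\bar R}-1,\quad z_i=\gamma v_i,\quad r_i=\frac1k\sum_{j\in\mathcal N_i}\frac{x_j}{x_i},$$
and let $c_i,\lambda_i$ be as in Lemma 3. Equation (1) reads
$$\dot x_i/x_i=d_0(c_ir_i-1-\eta v_i).$$
Regularity gives $\sum_i(1-y_i)(r_i-1)=0$. Together with the arithmetic-geometric mean inequality, it also gives $\sum_i\log r_i\ge0$.

For $V=d_0^{-1}\sum_i(\log x_i-2x_i)$, we obtain
$$\begin{aligned}
\dot V&=\sum_iy_i(c_ir_i-1-\eta v_i)\\
&\ge\sum_i\big(\lambda_ir_i-1-\log r_i-\eta y_iv_i\big)\\
&\ge\sum_i\big(\log\lambda_i-\eta y_iv_i\big).
\end{aligned}$$

Let $\psi(v)=\eta v+\operatorname{artanh}(\gamma v)$ and $\Psi(a)=\int_0^{2a}\psi(v)\,dv$. This function is even, convex, and nonnegative. Since $2(p_i-x_i)=v_i+y_i$, Lemma 2 gives
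$$-\frac d{dt}\sum_i\Psi(o_i)\ge\sum_i\psi(v_i)(v_i+y_i).$$
Add the two estimates. The terms $\eta y_iv_i$ cancel, while $\eta v_i^2\ge0$ and $(v_i-z_i)\operatorname{artanh}z_i\ge0$. By Lemma 3,
$$\frac d{dt}\Big(V-\sum_i\Psi(o_i)\Big)\ge\sum_i\big[\log\lambda_i+(z_i+y_i)\operatorname{artanh}z_i\big]\ge\sum_iH(y_i).$$
The differentiated quantity is nonpositive, so $\limsup_T\langle\sum_iH(y_i)\rangle_T\le0$.

If $y_0>0$, use $H(y)\ge\frac{y_0}{1+y_0}(y-y_0)$, which holds on all of $(-1,1)$. If $y_0=0$, use $H(y)\ge\frac12\max\{y,0\}^2$ and Jensen's inequality. In both cases,
$$\limsup_{T\to\infty}\Big\langle\frac1n\sum_iy_i\Big\rangle_T\le y_0=1-2x^0,$$
which is the claim.

*Part 2.* The constants in $O(\cdot)$ below depend only on $k$ and the rates, and vector errors are measured in the maximum norm.

For small $\|o\|_\infty$ we have $R^o>1$. An irreducible SIS system with constant rates and reproduction number above one has a unique positive equilibrium [2]. Call it $X(o)$ when the opinions are frozen at $o$. It satisfies
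$$g(q_i)\frac{X_i}{1-X_i}=\sum_{j\in\mathcal N_i}X_j.\tag{10}$$
Evaluating (10) at a largest and a smallest entry gives
$$1-\max_jg(q_j)/k\le X_i\le1-\min_jg(q_j)/k.$$
Hence $X(o)=x^0\mathbf e+O(\|o\|_\infty)$. These bounds and uniqueness also show that $X$ is continuous.

Expanding (10) gives
$$(\alpha I-A)\big(X(o)-x^0\mathbf e\big)=-\alpha'o+O(\|o\|_\infty^2),\tag{11}$$
where $\alpha=k\bar R>k$ and $\alpha'=4g'(1)x^0/(1-x^0)>0$. The matrix $(\alpha I-A)^{-1}$ is positive definite, and its maximum-norm operator norm is $1/(\alpha-k)$.

Choose $s\in\{-1,1\}^n$ with $\mathbf e^Ts\in\{-1,-2\}$. Put
$$\Phi=\operatorname{diag}(s),\qquad f(u)=\Phi\big(X(\Phi u)-\mathbf e/2\big),\qquad\Gamma(u)=\mathbf e^Tf(u)/n.$$
Since $0<x^0<\frac12$, we have $0<\Gamma(\mathbf 0)<1/n$. By (11) and positive definiteness, $\Gamma(r\mathbf e)\le1/n+O(r^2)$. Fix a small $r>0$, and then $n_0$, so that $\Gamma(r\mathbf e)<r$ whenever $n\ge n_0$.

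For the given graph, choose $r'\in(0,r)$ with $\Gamma(r'\mathbf e)>r'$. Then choose $\zeta\in(0,r')$ so that both strict inequalities persist when any element of
$$\mathcal B=\{a\in\mathbb R^n:\mathbf e^Ta=0,\ \|a\|_\infty\le\zeta\}$$
is added to the argument. Write
$$(I+\kappa L)^{-1}f(u)=\Gamma(u)\mathbf e+E_\kappa(u).$$
Weight balance gives $\mathbf e^TE_\kappa=0$, and $E_\kappa\to\mathbf 0$ uniformly as $\kappa\to\infty$.

Let $\Pi$ be the projection onto $[r',r]$. For large $\kappa$, the map
$$(\mu,a)\mapsto\big(\Pi\,\Gamma(\mu\mathbf e+a),\ E_\kappa(\mu\mathbf e+a)\big)$$
sends $[r',r]\times\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, and the two strict inequalities exclude $\mu\in\{r',r\}$. Thus $u=\mu\mathbf e+a$ satisfies $(I+\kappa L)u=f(u)$ and $0<u_i<2r$.

The vector $\Phi u$ has sign pattern $s$, so $(X(\Phi u),\Phi u)$ is an equilibrium of (1)–(3). Its infection levels are $x^0+O(r)$, which is within $\epsilon$ of $x^0$ if $r$ was chosen small enough.

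No opinion vanishes at this equilibrium, so the vector field is smooth nearby. With $\nu=(1-x^0)b_0$, its Jacobian is
$$\begin{bmatrix}-\nu(\alpha I-A)&-\nu\alpha'I\\ I&-I-\kappa\Phi L\Phi\end{bmatrix}$$
plus an error in the first block row. The error has at most $k+2$ nonzero entries in each row and column, each of size $O(r)$, so its spectral norm is $O(r)$.

Weight balance makes $L+L^T$ positive semidefinite. Along the linearized system, the derivative of $\|\Delta x\|_2^2+\nu\alpha'\|\Delta o\|_2^2$ is therefore at most
$$-2\nu(\alpha-k)\|\Delta x\|_2^2-2\nu\alpha'\|\Delta o\|_2^2+O(r)\big(\|\Delta x\|_2^2+\|\Delta o\|_2^2\big).$$
This is negative definite for small $r$, independently of $n$ and $\kappa$. Hence the equilibrium is locally exponentially stable.

*Part 3.* The state with $x_i=p_i=\xi>0$ for all $i$ is an equilibrium exactly when $(1-\xi)k\,b(\xi)/d(\xi)=1$. At $\xi=\frac12$, the left side is $\bar R/2>1$. At $\xi=x^0>\frac12$, it is less than $(1-x^0)\bar R=1$, because $b/d$ is strictly decreasing. So there is a root in $(\frac12,x^0)$. ∎
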